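# A Short Proof of the Statistical Guarantee for Competition in Sparse Mixture of Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

The competition mechanism of Pham et al. (2024) sends each input to the experts that respond to it most strongly. Their main theorem bounds the parameter error by the Hellinger error and concludes that maximum likelihood recovers the experts at rate $\sqrt{\log(n)/n}$. We give a short, self-contained proof of both assertions. The Hellinger bound is proved at a single input, without differentiating the gate or tracking its routing regions. The rate comes from one exponential moment, without chaining. The theorem is false under its printed assumptions alone, so we state three further conditions. Two are weaker forms of facts that the original proof uses tacitly, and the third replaces an invalid step. Counterexamples show that none of them can be omitted.

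## 1 Introduction

A sparse mixture of experts (SMoE) evaluates only $K$ of its experts on each input, so its size can grow at little cost per input (Shazeer et al., 2017). Pham et al. (2024) select these experts by *competition*: the $K$ largest outputs in absolute value win. Their main result, Theorem 4.2, says that the Hellinger distance to the true model dominates a Voronoi loss on the parameters. Combined with the density estimation rate of their Theorem 4.1, this gives a nearly parametric rate for every expert.

The difficulty lies in the gate, which shares its parameters with the experts and jumps when the winners change. The original proof follows the gate closely. It partitions the inputs into routing regions, argues that these regions are stable, and expands gate and experts together on one region.

We avoid this analysis. At a fixed input, the difference between two mixtures is

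$$
\sum_i\pi_if_i-\sum_i\pi_i^*f_i^*=\sum_i\pi_i(f_i-f_i^*)+\sum_i(\pi_i-\pi_i^*)f_i^* . \tag{1}
$$

Whatever the gate does, the last sum lies in the span of the true Gaussian components. A first-order change in a Gaussian's mean or variance leaves that span, so the gate cannot cancel it.

We make three contributions. First, we derive the Hellinger lower bound from (1), by an argument valid for any gate. Second, we prove the density estimation rate directly, so that neither half of the main theorem relies on empirical process theory. Third, we show that the printed assumptions need repair, and we obtain every conclusion of both theorems under the repaired ones.

## 2 Background

Fix $1\le K\le k$. An expert has a parameter $\theta=(w,\sigma)$ in a compact set $\Theta\subset\mathbb R^q\times(0,\infty)$. At input $x$ it predicts a Gaussian whose mean and variance are

$$a_x(\theta):=(g(x,w),\sigma).$$

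We write $f_a$ for the Gaussian density with mean and variance $a=(\mu,\sigma)$.

A mixing measure is represented by its list of atoms $G=(\theta_1,\dots,\theta_k)\in\Theta^k$, with repetitions allowed. Let $S_G(x)$ contain the indices of the $K$ largest scores $|g(x,w_i)|$, with ties going to the smaller index. The competition model is

$$
p_G(\cdot|x):=\sum_{i=1}^k\pi_i(x,G)f_{a_x(\theta_i)},\qquad
\pi_i(x,G):=\frac{\mathbf 1\{i\in S_G(x)\}\,e^{|g(x,w_i)|}}{\sum_{l\in S_G(x)}e^{|g(x,w_l)|}} .
$$

Table 1 compares the two analyses of this model. Appendix A lists the notation.

| Ingredient | Pham et al. (2024) | This paper |
|---|---|---|
| Stability of routing regions | Used in both theorems | Not used |
| Gate | Taylor expanded with the experts | Never differentiated |
| Linear independence | Asserted, for four families of terms | One Gaussian lemma, proved |
| Identifiability | Asserted | Follows from the same lemma |
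| Density rate | Covers, brackets, an entropy integral, and Theorem 7.4 of van de Geer (2000) | One envelope and one exponential moment |

*Table 1: Ingredients of the two proofs.*

## 3 Statistical Guarantee for Competition

**Problem setting.** The pairs $(X_i,Y_i)$, $i\le n$, are i.i.d., and $Y_i\in\mathbb R$ has conditional density $p_*:=p_{G_*}$. The number of experts $k$ is known, and the true atoms $\theta_j^*=(w_j^*,\sigma_j^*)$ are distinct. As in Pham et al., $g$ is measurable and $g(x,\cdot)$ is differentiable for almost every $x$. We also keep the Lipschitz hypothesis invoked in their Appendix B.1.2:

$$|g(x,w)-g(x,w')|\le L\|w-w'\|$$

for all inputs and all admissible $w,w'$.

**Assumptions.** Let $N(x_1,\dots,x_m)$ be the number of routing patterns $(S_G(x_1),\dots,S_G(x_m))$ as $G$ ranges over $\Theta^k$.

- **(A1) Separation.** For each $j$ and each $\theta\in\Theta\setminus\{\theta_j^*\}$, we have $a_X(\theta)\ne a_X(\theta_j^*)$ almost surely.
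- **(A2) Rank where selected.** For each $j$ and each nonzero $\alpha\in\mathbb R^q$, with positive probability $j\in S_{G_*}(X)$ and $\alpha^\top\nabla_wg(X,w_j^*)\ne0$.
- **(A3) Polynomial routing.** There are constants $C_R,\nu$ such that $\mathbb E\,N(X_1,\dots,X_m)\le C_Rm^\nu$ for all $m\ge1$. The expectation is an outer one if $N$ is not measurable.

Each condition corresponds to a step of the original proof. Its Appendix B.1.2 takes the tie sets $\{x:|g(x,w)|=|g(x,w')|\}$ to be null. Assuming this for all $w\ne w'$ implies (A1). Step 3 of its Appendix B.2 uses linear independence of the gradient coordinates on a single routing region, although this was assumed only on the whole input space. Condition (A2) asks for it on the union of the regions where the expert is selected.

Finally, Case 2 of its Appendix B.1.2 infers that a routing region consists of ties because the smallest score gap on it is zero. This inference is invalid, and (A3) takes its place. Section 5 verifies the conditions for affine experts and shows that each is needed.

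**Maximum likelihood estimation.** Put $\ell_n(G):=\sum_{i\le n}\log p_G(Y_i|X_i)$. A discontinuous likelihood need not attain its supremum, so we allow any measurable estimator with

$$
\ell_n(\widehat G_n)\ge\sup_{G\in\Theta^k}\ell_n(G)-1 . \tag{2}
$$

This includes the maximum likelihood estimator whenever it exists. The Hellinger distance $h$ is given by $h^2(f,f')=\frac12\int(\sqrt f-\sqrt{f'})^2=1-\int\sqrt{ff'}$.

**Theorem 3.1 (Density Estimation).** *Assume (A3), and let $s:=k(q+1)+\nu$. There is a constant $C_0$, independent of $G_*$, such that for all $c>0$ and $n\ge2$,*

$$
\mathbb P\Big(\mathbb E_X\big[h(p_{\widehat G_n}(\cdot|X),p_*(\cdot|X))\big]>2\sqrt{(s+c)\log(n)/n}\Big)\le C_0n^{-c}.
$$

The proof is in Appendix B.1. To measure parameter error, Pham et al. use the Voronoi cells $\mathcal A_j:=\{i:\|\theta_i-\theta_j^*\|=\min_l\|\theta_i-\theta_l^*\|\}$ and the loss

$$
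\mathcal D(G,G_*):=\max_{J\subseteq\{1,\dots,k\},\ |J|=K}\ \sum_{j\in J}\sum_{i\in\mathcal A_j}\big(\|w_i-w_j^*\|+|\sigma_i-\sigma_j^*|\big).
$$

We work with the matching distance $\rho(G,G_*):=\min_\varphi\sum_i\|\theta_i-\theta^*_{\varphi(i)}\|$, where $\varphi$ ranges over permutations. It dominates their loss, because

$$
\mathcal D(G,G_*)\le\sqrt2K\sum_i\min_l\|\theta_i-\theta_l^*\|\le\sqrt2K\,\rho(G,G_*). \tag{3}
$$

**Theorem 3.2 (Parameter Estimation).** *Assume (A1) and (A2). There is $\kappa>0$ such that every $G\in\Theta^k$ satisfies*

$$
\mathbb E_X\big[h(p_G(\cdot|X),p_*(\cdot|X))\big]\ge\kappa\,\rho(G,G_*)\ge\frac{\kappa}{\sqrt2K}\,\mathcal D(G,G_*). \tag{4}
$$

*If (A3) also holds, then for all $c>0$ and $n\ge2$, with $C_1:=2K\sqrt{2(s+c)}/\kappa$,*

$$
\mathbb P\Big(\mathcal D(\widehat G_n,G_*)>C_1\sqrt{\log(n)/n}\Big)\le C_0n^{-c}. \tag{5}
$$

The proof is in Appendix B.2. As in the original compactness argument, $\kappa$ depends on the model, on $G_*$ and on the law of $X$. The proof of (4) uses neither the Lipschitz hypothesis nor the formula for the weights. It therefore also applies when the fitted weights come from an arbitrary learned router.

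## 4 Related Work

### 4.1 Parameter Estimation in Mixtures of Experts

Lower bounds such as (4) are commonly proved by normalizing a violating sequence and contradicting linear independence (Chen, 1995; Ho and Nguyen, 2016). We keep this outline, together with Teicher's (1963) method of ordering Gaussian components. Do et al. (2022) treat regression mixtures with constant weights, and (A1) is a version of their complete identifiability, imposed only at the true atoms. The proof of Pham et al. is closely related to the analysis of linear top-$K$ routers by Nguyen et al. (2024).

The closest recent work is Nguyen et al. (2026), on linear routers with a known common variance. They compare mixtures at fixed inputs and count routing patterns, and both ideas appear here. Their lower bounds use polynomial interpolation, kernel test functions and restriction inequalities. These tools give explicit dependence on expert separation, which our argument does not. For (4), we need only discard the span of the true components. This step is in the spirit of eliminating linear parameters by variable projection (Golub and Pereyra, 1973).

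### 4.2 Likelihood Bounds

Our density proof combines standard devices. Square roots of likelihood ratios appear in Wong and Shen (1995) and Zhang (2006). The ghost sample is due to Vapnik and Chervonenkis (1971), and related exponential moment arguments appear in Catoni (2007) and Agarwal et al. (2020). Enlarging the variance is a standard way to bracket Gaussians (Genovese and Wasserman, 2000). For regression, Ghosh et al. (2026) observe that Lipschitz continuity alone does not control top-$K$ routing, and they also impose a routing complexity condition.

## 5 Examples and Counterexamples

### 5.1 Checking the Assumptions

Condition (A3) is automatic when $K=k$. It also holds whenever the sets $\{x:|g(x,w)|\ge|g(x,w')|\}$ have finite VC dimension $V$. By Sauer's lemma (Sauer, 1972), these sets have at most $(m+1)^V$ traces on $m$ points. Pairwise comparisons determine the routing, so $N\le(m+1)^{Vk^2}$.

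For example, take affine experts and a bounded input with a Lebesgue density. The comparison sets are given by quadratic inequalities, so (A3) holds. A nonzero affine function vanishes with probability zero. Hence (A1) holds, and (A2) says exactly that every true expert is selected with positive probability.

### 5.2 Removing an Assumption

Each example below has bounded inputs and a nonzero, differentiable, Lipschitz expert function whose parameter derivative is not almost surely zero. It therefore meets the conditions that Pham et al. place on $g$. It also satisfies two of (A1)–(A3).

**Without (A1).** Let $k=K=1$, let $X$ be uniform on $(1,2)$, and take $g(x,w)=w^2x$ and $\Theta=\{-1,1\}\times\{1\}$. The two parameters give the same density, but $\mathcal D=2$.

**Without (A2).** Let $k=3$ and $K=2$, let $X$ be uniform on $(1,2)$, and take $g(x,w)=wx$ and $\Theta=[1,4]\times\{1\}$. Give $G_*$ the slopes $(2,3,4)$ and $G$ the slopes $(1,3,4)$. The first expert never wins, so $p_G=p_*$, but $\mathcal D=1$. Thus the printed theorem fails even for linear experts.

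**Without (A3).** Let $k=2$ and $K=1$, and let $X$ be uniform on $(-1,1)$. Take $\Theta=\big(\{0,2,4\}\cup\{1/m:m=2,3,\dots\}\big)\times\{1,2\}$ and, for small $\varepsilon>0$,

$$
g(x,w)=\begin{cases}1+w\max(x,0)+w^3\sin(x/w),&|w|<1,\\ 1+\varepsilon(w-3)x,&w>1,\end{cases}
$$

with $g(x,0)=1$. Let $G_*=((2,1),(4,1))$, so that $p_*(\cdot|x)=f_{(1+\varepsilon|x|,\,1)}$.

For distinct admissible $w$, the functions $g(\cdot,w)$ are positive, and on each half interval they are distinct analytic functions. All their tie sets are therefore null, and (A1) holds. Each true expert wins on a half interval and has derivative $\varepsilon x$, so (A2) holds.

In $G_m=((1/m,1),(0,2))$, the first expert wins at every $x>0$. At $x<0$, the sign of $\sin(mx)$ decides the winner. Almost surely $2\pi,X_1,\dots,X_n$ are rationally independent. By Kronecker's theorem, every tail of the sequence $(mX_1,\dots,mX_n)_m$ is then dense modulo $2\pi$. Every sign pattern thus occurs for arbitrarily large $m$, which gives

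$$
\sup_G\ell_n(G)\ge\sum_i\log\psi(X_i,Y_i),\qquad
\psi(x,\cdot):=\begin{cases}f_{(1,1)},&x\ge0,\\ \max\{f_{(1,1)},f_{(1,2)}\},&x<0.\end{cases}
$$

The number $\gamma:=\mathbb E\log[\psi(X,Y)/p_*(Y|X)]$ is continuous in $\varepsilon$ and positive at $\varepsilon=0$. Fix $\varepsilon\in(0,1)$ with $\gamma>0$. By (2) and the strong law, almost surely

$$\liminf_n\ [\ell_n(\widehat G_n)-\ell_n(G_*)]/n\ge\gamma.$$

For each of the four lists made only of true atoms, the corresponding limit is at most zero. So $\widehat G_n$ eventually contains some other point of $\Theta$. Every such point is at distance at least $1$ from both true atoms. Hence $\mathcal D(\widehat G_n,G_*)\ge1$ eventually, and by (4) the density estimate is inconsistent too.

## 6 Conclusion

The guarantee for competition rests on two facts. Reweighting Gaussians cannot imitate moving them, and polynomially many routing patterns cost only a logarithm in the log-likelihood. Neither fact requires an analysis of routing boundaries. Like the original argument, ours gives no explicit value for $\kappa$ and assumes that the number of experts is known.

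## A Summary of Notation

| Symbol | Meaning |
|---|---|
| $k$, $K$ | Total and selected numbers of experts |
| $a_x(\theta)$ | Mean and variance of expert $\theta$ at input $x$ |
| $f_a$ | Gaussian density with mean and variance $a$ |
| $S_G(x)$, $\pi(x,G)$ | Winning experts and vector of weights |
| $N(U)$ | Number of routing patterns on a list $U$ of inputs |
| $h$, $\mathcal D$, $\rho$ | Hellinger distance, Voronoi loss, matching distance |

## B Proofs of the Results in Section 3

### B.1 Proof of Theorem 3.1

Let $\sigma_0>0$ be the smallest variance in $\Theta$, and put $B:=2L+L^2/2+3/(2\sigma_0)$. We use the following envelope, which is constructed in Appendix B.1.2.

**Lemma B.1.** *For every $n\ge1$ and every finite list $U$ of inputs, there is a set $\mathcal Q$ of at most $C_\Theta n^{k(q+1)}N(U)$ conditional densities such that each $G\in\Theta^k$ has some $r\in\mathcal Q$ with*

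$$
p_G(y|x)\le e^{B/n}r(y|x)\qquad\text{for all }x\in U,\ y\in\mathbb R. \tag{6}
$$

*The constant $C_\Theta$ depends only on $\Theta$ and $k$.*

#### B.1.1 Main Proof

Write $\hat p:=p_{\widehat G_n}$ and $h_r(x):=h(r(\cdot|x),p_*(\cdot|x))$. Generate the data as follows. Draw a list $U$ of $2n$ independent inputs, arranged in $n$ pairs. In pair $i$, a fair coin names one input $X_i$ and the other $X_i'$. Then draw $Y_i$ from $p_*(\cdot|X_i)$. The data have the required law, and the ghost inputs $X_i'$ are independent of them.

Fix $U$ and take $\mathcal Q$ from Lemma B.1. For $r\in\mathcal Q$, define

$$
b_i(r):=\frac{h_r^2(X_i)+h_r^2(X_i')}2,\qquad
M_r:=\prod_{i=1}^ne^{b_i(r)}\sqrt{\frac{r(Y_i|X_i)}{p_*(Y_i|X_i)}} .
$$

The number $b_i(r)$ does not depend on the coin. Given $U$, the factors are therefore independent, with means $e^{b_i(r)}(1-b_i(r))\le1$. Thus $\mathbb E[M_r\mid U]\le1$.

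Now let $r$ satisfy (6) for $\widehat G_n$. By (2) and (6),

$$M_r\ge\exp\Big(\sum_ib_i(r)-\frac{B+1}2\Big).$$

At each input in $U$, (6) also gives $\int\sqrt{\hat p\,r}\ge e^{-B/(2n)}$, and hence $h^2(\hat p,r)\le B/(2n)$. By the triangle inequality,

$$h_{\hat p}^2(X_i')\le2h_r^2(X_i')+B/n\le4b_i(r)+B/n.$$

Combining the last two displays,

$$
\exp\Big(\frac14\sum_ih_{\hat p}^2(X_i')\Big)\le e^{B+1}\sum_{r\in\mathcal Q}M_r .
$$

For each fixed $U$, the left side thus has conditional mean at most $e^{B+1}C_\Theta n^{k(q+1)}N(U)$. Average over $U$ using (A3). Since $\hat p$ is independent of the ghost inputs, Jensen's inequality over those inputs yields

$$
\mathbb E\exp\Big(\frac n4\,\mathbb E_X[h^2_{\hat p}(X)]\Big)\le C_0n^s,\qquad C_0:=e^{B+1}C_\Theta C_R2^\nu .
$$

The theorem follows from Markov's inequality at level $n^{s+c}$ and the bound $(\mathbb E_Xh_{\hat p})^2\le\mathbb E_Xh_{\hat p}^2$. ∎

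#### B.1.2 Proof of Lemma B.1

Cut $\Theta^k$ into at most $C_\Theta n^{k(q+1)}$ pieces of diameter at most $1/n$. Split each piece according to the routing pattern on $U$. From each nonempty class choose one $G'$, and let $r$ be $p_{G'}$ with every component variance increased by $2/n$.

Let $G$ be in the class of $G'$, and let $x\in U$. The two lists have the same winners at $x$, and their scores differ by at most $L/n$. Hence $\pi_i(x,G)\le e^{2L/n}\pi_i(x,G')$.

Let $f_{(\mu,\sigma)}$ and $f_{(\mu',\tau)}$ be corresponding components of $p_G(\cdot|x)$ and $r(\cdot|x)$. Then $|\mu-\mu'|\le L/n$ and $1/n\le\tau-\sigma\le3/n$. By Cauchy–Schwarz,

$$\frac{(y-\mu')^2}{\tau}\le\frac{(y-\mu)^2}{\sigma}+\frac{(\mu-\mu')^2}{\tau-\sigma},$$

so

$$
\frac{f_{(\mu,\sigma)}(y)}{f_{(\mu',\tau)}(y)}\le\sqrt{\frac\tau\sigma}\,\exp\Big(\frac{(\mu-\mu')^2}{2(\tau-\sigma)}\Big)\le\exp\Big(\frac3{2n\sigma_0}+\frac{L^2}{2n}\Big).
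$$

Multiplying the bounds for weights and components and summing over $i$ gives (6). ∎

### B.2 Proof of Theorem 3.2

**Lemma B.2.** *If $a_1,\dots,a_m$ are distinct and polynomials $P_i$ satisfy $\sum_iP_if_{a_i}=0$ almost everywhere, then every $P_i$ is zero.*

*Proof.* By continuity the identity holds everywhere. Suppose some $P_i\ne0$. Among such indices choose the one with the largest variance, breaking ties by the largest mean. Divide by its Gaussian and let $y\to+\infty$. All other terms tend to zero, so the nonzero polynomial $P_i$ tends to zero, which is impossible. ∎

The map $a\mapsto f_a$ is differentiable into $L^1(\mathbb R)$, because its second parameter derivatives are locally dominated by an integrable function. Its derivative at $a=(\mu,\sigma)$ in the direction $v=(v',v'')$ is $P_{a,v}f_a$, where

$$
P_{a,v}(y)=v'\,\frac{y-\mu}\sigma+v''\,\frac{(y-\mu)^2-\sigma}{2\sigma^2}. \tag{7}
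$$

This polynomial is nonconstant whenever $v\ne0$.

Suppose that the first inequality in (4) fails for every $\kappa>0$. Since $\|f-f'\|_1\le2\sqrt2\,h(f,f')$, there are lists $G_t=(\theta_1^t,\dots,\theta_k^t)$ with $\rho_t:=\rho(G_t,G_*)>0$ such that

$$
\|p_{G_t}(\cdot|x)-p_*(\cdot|x)\|_1/\rho_t\longrightarrow0 \tag{8}
$$

in mean over the input. Pass to a subsequence along which (8) holds for almost every $x$ and each $\theta_i^t$ converges to some $\bar\theta_i\in\Theta$.

Call $x$ *good* if:

- (8) holds at $x$;
- $g(x,\cdot)$ is differentiable;
- $a_x(\theta)\ne a_x(\theta_j^*)$ for every $j$ and every $\theta\ne\theta_j^*$ among the $2k$ points $\bar\theta_i,\theta_i^*$.

By (A1), almost every $x$ is good.

**Step 1: Atoms and weights converge.** Fix a good $x$, and let $\bar\pi$ be any limit point of the probability vectors $\pi(x,G_t)$. Since $\rho_t$ is bounded, (8) gives

$$\sum_i\bar\pi_if_{a_x(\bar\theta_i)}=\sum_j\pi_j(x,G_*)f_{a_x(\theta_j^*)}.$$

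Lemma B.2 lets us compare the coefficients of $f_{a_x(\theta_j^*)}$:

$$
\sum_{i:\ \bar\theta_i=\theta_j^*}\bar\pi_i=\pi_j(x,G_*). \tag{9}
$$

By (A2), each $j$ has a good $x$ at which the right side is positive. So all $k$ distinct true atoms occur among the $k$ limits $\bar\theta_i$.

Relabel the fitted atoms, together with their weights, so that $\bar\theta_i=\theta_i^*$. Then (9) shows that $\pi(x,G_t)\to\pi(x,G_*)$ at every good $x$. Moreover, $\rho_t=\sum_i\|\theta_i^t-\theta_i^*\|$ for large $t$, and $\rho_t\to0$.

**Step 2: One input gives a contradiction.** Along a further subsequence, $(\theta_i^t-\theta_i^*)/\rho_t\to(\alpha_i,\beta_i)$ for all $i$. The norms of these limits sum to one, so $(\alpha_j,\beta_j)\ne0$ for some $j$. Put

$$v_i(x):=\big(\alpha_i^\top\nabla_wg(x,w_i^*),\ \beta_i\big).$$

By (A2), we can fix a good $x$ with $\pi_j(x,G_*)>0$ and $v_j(x)\ne0$.

At this input, write $\pi_i^t,f_i^t$ for the fitted weights and components, and $\pi_i^*,f_i^*$ for the true ones. Identity (1) reads

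$$
\frac{p_{G_t}(\cdot|x)-p_*(\cdot|x)}{\rho_t}=\sum_i\pi_i^t\,\frac{f_i^t-f_i^*}{\rho_t}+\sum_i\frac{\pi_i^t-\pi_i^*}{\rho_t}\,f_i^* .
$$

In $L^1(\mathbb R)$, the left side tends to zero by (8). By the chain rule, the first sum tends to $\sum_i\pi_i^*P_if_i^*$, where $P_i:=P_{a_x(\theta_i^*),\,v_i(x)}$. The second sum therefore converges as well. It lies in the span of $f_1^*,\dots,f_k^*$, which is finite-dimensional and hence closed, so its limit is $\sum_i\lambda_if_i^*$ for some constants $\lambda_i$. Thus

$$\sum_i(\pi_i^*P_i+\lambda_i)f_i^*=0 .$$

The $f_i^*$ are distinct because $x$ is good, so Lemma B.2 gives $\pi_j^*P_j+\lambda_j=0$. But $\pi_j^*>0$, and $P_j$ is nonconstant by (7). This contradiction proves the first inequality in (4).

The second inequality in (4) is (3). Combining (4) with Theorem 3.1 gives (5). ∎
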